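# An order barrier and threshold factor asymptotics for explicit monotonicity preserving two-step methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit two-step method with $s$ stages can reach order $2s+1$ on linear autonomous equations. We show that the highest such order compatible with a positive threshold factor, and hence with the preservation of monotonicity, is
$$p^*(s)=\tfrac54 s+1.2158\ldots\,s^{1/3}+O(1).$$
A criterion involving Krawtchouk polynomials determines $p^*(s)$ to within one for every $s$. For all orders $p<p^*(s)$, the optimal threshold factor lies between two absolute constant multiples of $p^*(s)-p$. When $p/s$ tends to a limit in $[6/5,5/4]$, we find the exact limit of the optimal threshold factor per stage. Our construction also gives a seven-stage method of order ten that is absent from Ketcheson's table of optimal methods.

## 1. Introduction

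We consider the linear autonomous initial value problem
$$\mathbf u'=\mathbf L\mathbf u,\qquad \mathbf u(t_0)=\mathbf u_0,$$
where, in some norm, $\|\mathbf I+\Delta t\,\mathbf L\|\le1$ for $0<\Delta t\le\Delta t_{\rm FE}$. On this problem an explicit method with $k$ steps and $s$ stages, in the sense of Ketcheson [4], is a recurrence
$$\mathbf u_n=\psi_1(\Delta t\mathbf L)\mathbf u_{n-1}+\dots+\psi_k(\Delta t\mathbf L)\mathbf u_{n-k},$$
in which the $\psi_i$ are polynomials of degree at most $s$. Its *threshold factor* $R$ is the largest $r$ such that all the $\psi_i$ and their derivatives are nonnegative on $(-r,0]$. By the theory of Spijker [15], the bound
$$\|\mathbf u_n\|\le\max\{\|\mathbf u_{n-1}\|,\dots,\|\mathbf u_{n-k}\|\}$$
holds for $\Delta t\le R\,\Delta t_{\rm FE}$. We call the method *monotonicity preserving* if $R>0$. Throughout, order means order of accuracy for linear autonomous problems.

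Let $R_{s,k,p}$ be the optimal threshold factor among methods of order at least $p$. Ketcheson [4] proved that $R_{s,k,p}\le s$ and tabulated $R_{s,k,p}$ by linear programming. One-step methods have been analyzed by Kraaijevanger [7] and Ait-Haddou [1], and one-stage methods by Lenferink [9] and Németh and Ketcheson [10]. Bresten et al. [3] found $R_{s,k,2}$ for general $s$ and $k$.

A one-step method has order at most $s$, and the Taylor polynomial attains this order with $R_{s,1,s}=1$. Thus monotonicity costs no order when $k=1$. With two steps, order $2s+1$ is available. However, the entries for $k=2$ in [4, Table 1], which covers $s,p\le10$, never go beyond $p=s+2$. We know of no published result that decides whether $p-s$ can be unbounded. For nonlinear problems, explicit strong stability preserving two-step Runge–Kutta methods have order at most eight [5]. For a related class of four-step multiderivative methods, computations up to order twenty suggest that the attainable order grows linearly with the number of derivatives [11].

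Here we determine how much order the second step provides. Let $p^*(s)$ be the largest $p$ with $R_{s,2,p}>0$, and let $-\alpha=-2.3381\ldots$ be the first zero of the Airy function. We prove that
$$p^*(s)=\tfrac54s+\left(\tfrac38\right)^{2/3}\alpha\,s^{1/3}+O(1).\tag{1}$$
We also show that $R_{s,2,p}$ is comparable to $p^*(s)-p$ whenever $p<p^*(s)$. If $p/s\to\lambda\in[6/5,5/4]$, then $R_{s,2,p}/s$ tends to an explicit algebraic function $\rho(\lambda)$. In particular, for large $s$ a single extra step raises the optimal threshold factor at order $p=s$ from $1$ to more than $0.044\,s$.

Several of our tools come from earlier work. Németh and Ketcheson [10] applied linear programming duality to threshold factors. Ait-Haddou [1], following Bernstein, related one-step methods to quadrature rules for the Poisson distribution whose nodes form pairs of adjacent integers. For two steps we are led to the binomial distribution. The test polynomial in Lemma 3 is the one behind Tietäväinen's covering radius bound [17]. Paired nodes are classical in discrete moment problems [8, 13], and binomial problems of this kind are studied in [2, 12]. The argument of Section 3.3 is modeled on the restricted range inequalities of weighted potential theory [14]. The main additional difficulty is to make both $\psi_1$ and $\psi_2$ absolutely monotonic on a long interval.

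Section 2 establishes the order barrier, and Section 3 treats the size of the threshold factor. Section 4 summarizes the results and what remains open.

## 2. The order barrier for two-step methods

**2.1. Order conditions and duality.** Let $\mathcal P_p$ denote the real polynomials of degree at most $p$, and let $D$ denote differentiation. A two-step method has order at least $p$ if
$$\psi_1(z)e^{-z}+\psi_2(z)e^{-2z}=1+O(z^{p+1}).$$
Replacing $z$ by $D$ shows that this is equivalent to each of the conditions
$$H(1)=(\psi_1(D)H)(0)+(\psi_2(D)H)(-1)\quad\text{for all }H\in\mathcal P_p,\tag{2}$$
$$x^p=\psi_1(D)(x-1)^p+\psi_2(D)(x-2)^p.\tag{3}$$
The threshold factor is at least $r>0$ if and only if
$$\psi_i(z)=\sum_{j=0}^s\gamma_{ij}(1+z/r)^j\quad\text{with all }\gamma_{ij}\ge0.\tag{4}$$
We set $R_{s,2,p}=0$ if no method of order at least $p$ has a positive threshold factor. Clearly $R_{s,2,p}$ is nonincreasing in $p$.

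**Lemma 1.** *Let $r>0$. A method satisfying (2) and (4) exists if and only if $\Phi(1)\ge0$ for every $\Phi\in e^{rt}\mathcal P_p$ such that*
$$\Phi^{(j)}(0)\ge0,\qquad \Phi^{(j)}(-1)\ge0\qquad(0\le j\le s).\tag{5}$$

*Proof.* If $\Phi=e^{rt}H$, then $(1+D/r)^jH=r^{-j}e^{-rt}\Phi^{(j)}$. So (2) reads
$$e^{-r}\Phi(1)=\sum_{j=0}^s r^{-j}\left(\gamma_{1j}\Phi^{(j)}(0)+e^{r}\gamma_{2j}\Phi^{(j)}(-1)\right).$$
The assertion is now Farkas' lemma. ∎

**2.2. Krawtchouk polynomials.** Let $K_0,\dots,K_N$ be the orthonormal polynomials, with positive leading coefficients, of the binomial distribution $\mathrm{Bin}(N,\theta)$. We use two standard facts [6, §9.11].

First, their Jacobi matrix has diagonal and off-diagonal entries
$$\theta N-(2\theta-1)m\quad(m\ge0),\qquad \sqrt{\theta(1-\theta)m(N+1-m)}\quad(m\ge1).\tag{6}$$
Second, the operator $(\mathcal Ag)(j)=\theta(N-j)g(j+1)+(1-\theta)j\,g(j-1)$ satisfies
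$$(\mathcal AK_m)(j)=\big(\theta N-(2\theta-1)j-m\big)K_m(j).\tag{7}$$

Write $J(\beta_1,\dots,\beta_{n-1})$ for the symmetric tridiagonal $n\times n$ matrix with zero diagonal and off-diagonal entries $\beta_m$. Let $\Lambda_n(p)$ be its largest eigenvalue when $\beta_m=\sqrt{m(p+1-m)}$. Then $\Lambda_n(p)$ is nonnegative, and it is nondecreasing in both $n$ and $p$. By (6), the largest zero of $K_n$ for $\mathrm{Bin}(p,\frac12)$ is
$$\xi_n(p)=\tfrac12\big(p+\Lambda_n(p)\big).$$
The Airy behavior of extreme zeros is well known. We include a short proof with the error term that we need.

**Lemma 2.** *Uniformly for $1/20\le n/p\le1/4$,*
$$\Lambda_n(p)=2\sqrt{n(p-n)}-\alpha\,(p-2n)^{2/3}\big(n(p-n)\big)^{-1/6}+O(1).$$

*Proof.* Put $\beta=\beta_n$ and $A=p+1-2n$. Both are comparable to $p$, and $\beta_{n-i}^2=\beta^2-Ai-i^2$. It suffices to show that $\Lambda_n(p)=2\beta-\alpha A^{2/3}\beta^{-1/3}+O(1)$.

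Let $M=\lceil\beta^2/A\rceil\ge n$. Since $\beta_{n-i}^2\le A(M-i)$, the number $\Lambda_n(p)$ is at most $\sqrt A$ times the largest eigenvalue of $J(\sqrt1,\dots,\sqrt{M-1})$. That eigenvalue is $\sqrt2$ times the largest zero of the Hermite polynomial $H_M$. By [16, Theorem 6.32], this zero is less than $\sqrt{2M+1}-2^{-1/3}\alpha(2M+1)^{-1/6}$. The upper bound follows.

For the lower bound, let $f(x)=\mathrm{Ai}(x-\alpha)$ and $h=(A/\beta^2)^{1/3}$. Put $v_{n-i}=f(hi)$ for $0\le i\le n$, so that $v_n=0$. For the vector $v=(v_0,\dots,v_{n-1})^T$,
$$v^TJv=\sum_{m=0}^{n-1}(\beta_m+\beta_{m+1})v_m^2-\sum_{m=1}^n\beta_m(v_m-v_{m-1})^2.$$
By the Cauchy–Schwarz inequality, the last sum is at most $\beta h\int_0^\infty f'^2$. In the first sum, with $m=n-i$,
$$\beta_m+\beta_{m+1}\ge2\beta_{n-i}\ge2\beta-\beta h^3i-O(i^2/p).$$
Replacing Riemann sums by integrals introduces relative errors $O(h)$. Hence
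$$\frac{v^TJv}{v^Tv}\ge2\beta-\beta h^2\left(\frac{\int_0^\infty(f'^2+xf^2)\,dx}{\int_0^\infty f^2\,dx}+O(h)\right)-O(1).$$
The quotient of integrals equals $\alpha$, because $f''=(x-\alpha)f$ and $f(0)=0$. Finally, $\beta h^2=A^{2/3}\beta^{-1/3}$ and $\beta h^3=O(1)$. ∎

**2.3. A necessary condition.** For $p>s$ we write from now on
$$d=p-s,\qquad n=\lceil d/2\rceil,\qquad \Delta(p)=2s-p-\Lambda_n(p).$$
By the monotonicity of $\Lambda_n(p)$,
$$\Delta(p)\ge\Delta(p+1)+1.\tag{8}$$

**Lemma 3.** *If $p>s$ and $R_{s,2,p}>0$, then $\Delta(p)>0$.*

*Proof.* Suppose instead that $\xi=\xi_n(p)\ge s$. With $K_n$ taken for $\mathrm{Bin}(p,\frac12)$, define
$$f(j)=\frac{K_n(j)^2}{\xi-j},\qquad H(t)=\sum_{j=0}^p\binom pjf(j)\,t^j.$$
The polynomial $f$ has degree $2n-1\le d$ and is nonnegative on $[0,s]$. Also $f(0)>0$, since the zeros of $K_n$ lie in $(0,p)$. Hence $H^{(j)}(0)\ge0$ for $j\le s$, and $H(0)>0$. Orthogonality gives $H(1)=0$.

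Expand $f(j)=\sum_{l\le2n-1}f_l\binom{p-j}l$. The leading coefficient $f_{2n-1}$ is positive, and
$$H(t)=\sum_{l\le 2n-1} f_l\binom pl(1+t)^{p-l}.$$
An exponent $p-l\le s$ occurs only if $l=d=2n-1$. Therefore $H^{(j)}(-1)\ge0$ for $j\le s$.

Now take a method satisfying (2) and (4). All coefficients of $\psi_1$ and $\psi_2$ are nonnegative, so (2) forces $\psi_1(0)=0$. By (4), $\psi_1\equiv0$. Then $\psi_2(z)=e^{2z}+O(z^{p+1})$, which is impossible since $\deg\psi_2<p$. ∎

**2.4. Construction of methods.** Lemma 3 used the symmetric binomial distribution. We construct methods from quadrature rules for a *biased* binomial distribution, and the bias determines the threshold factor that we obtain. Write
$$w_j=\binom pj\theta^j(1-\theta)^{p-j},\qquad \mathbb Ef=\sum_{j=0}^pw_jf(j).$$

Call a finite set $S$ of integers *paired* if it is a disjoint union of pairs $\{m,m+1\}$. For any finite set $S$, let $F_S(j)=\prod_{x\in S}(j-x)$. If $S$ is paired, then $F_S\ge0$ on the integers, and $F_S(j)=g(j)g(j+1)$ for a polynomial $g$ of degree $|S|/2$. The interpolatory quadrature rule for $\mathbb E$ with nodes $S$ has weights
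$$\mu_x=\frac{\mathbb EF_{S\setminus\{x\}}}{F_S'(x)}\quad(x\in S),\qquad \mu_x=0\quad(x\notin S).\tag{9}$$

**Lemma 4.** *Let $p>s$ and $\frac12<\theta<1$. Suppose that a paired set $S\subset\{0,\dots,s\}$ with $2n$ elements has nonnegative weights (9). Then*
$$R_{s,2,p}\ge(d+1)\left(1-\frac1{2\theta}\right).$$

*Proof.* Put $\varphi_l(j)=\binom{p-j}l$ and $\epsilon_l=\sum_j(w_j-\mu_j)\varphi_l(j)$. Then $\epsilon_l=0$ for $l<2n$. For $l\ge2n$, the interpolation error formula gives
$$\epsilon_l=\sum_{j\notin S}w_j\,\varphi_l[S,j]\,F_S(j).$$
The divided difference $\varphi_l[S,j]$ is a convex combination of divided differences on $2n+1$ consecutive integers of $[0,p]$, as one sees by inserting the missing integers one at a time. The latter equal $\binom{p-i-2n}{l-2n}/(2n)!$ with $0\le i\le p-2n$. Hence $\epsilon_l\ge0$.

Let $B=(2-2\theta)/(2\theta-1)$ and
$$X=\frac{2\theta-1}{\theta}(x+B),\qquad Y=2(x-1),\qquad Z=\frac{x-2}\theta.$$
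Then $Y=X+Z$ and $x=\theta X+(1-\theta)Y$. Therefore
$$x^p=\sum_{j=0}^pw_jX^jY^{p-j}=\sum_{j\in S}\mu_jX^jY^{p-j}+\sum_{l=2n}^p\epsilon_lX^{p-l}Z^l.\tag{10}$$
Since $p-2n\le s$, this writes $x^p$ as a nonnegative combination of the polynomials $(x+B)^j(x-i)^{p-j}$, with $0\le j\le s$ and $i=1,2$.

Each of these polynomials equals $\pi_{ij}(D)(x-i)^p$, where
$$\pi_{ij}(z)=\sum_{l=0}^j\binom jl\frac{(p-l)!}{p!}\big((B+i)z\big)^l=\frac1{p!}\int_0^\infty e^{-y}y^{p-j}\big(y+(B+i)z\big)^j\,dy.$$
These are scaled Padé numerators of the exponential, in their classical integral form. Thus (10) yields a solution of (3) in which $\psi_i$ is a nonnegative combination of $\pi_{i0},\dots,\pi_{is}$.

The derivatives of $\pi_{ij}$ at $-r$ are nonnegative multiples of moments of $\mathcal G-(B+i)r$, where $\mathcal G$ is a gamma random variable of shape $p-j+1\ge d+1$. If $(B+2)r\le d+1$, then all cumulants of this variable are nonnegative, and so are all its moments. Since $1/(B+2)=1-1/(2\theta)$, the lemma follows. ∎

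The next lemma finds the nodes by an exchange argument of the kind used in [1, 13].

**Lemma 5.** *Let $p>s$ and $2n\le s+1$. Suppose that*
$$\mathbb E\big[(s-j)g(j)g(j+1)\big]\ge0\quad\text{for all }g\in\mathcal P_{n-1}.\tag{11}$$
*Then some paired set $S\subset\{0,\dots,s\}$ with $2n$ elements has nonnegative weights.*

*Proof.* Among all paired subsets of $\{0,\dots,s\}$ with $2n$ elements, choose $S$ to minimize $\mathbb EF_S$. If replacing $x\in S$ by $y$ gives another such set $S'$, then
$$0\le\mathbb EF_{S'}-\mathbb EF_S=(x-y)\,\mathbb EF_{S\setminus\{x\}}.\tag{12}$$

Suppose $x$ is the smaller member of its pair, so that $F_S'(x)<0$. Let $y$ be the first integer above $x$ that is not in $S$. If $y\le s$, then (12) applies and gives $\mathbb EF_{S\setminus\{x\}}\le0$. If $y=s+1$, then $S\setminus\{x,s\}$ is paired, and (11) gives the same inequality. In both cases $\mu_x\ge0$.

Suppose $x$ is the larger member, so that $F_S'(x)>0$. Let $y$ be the first integer below $x$ that is not in $S$. If $y\ge0$, then (12) gives $\mathbb EF_{S\setminus\{x\}}\ge0$. If $y=-1$, then $S\setminus\{0,x\}$ is paired, so $F_{S\setminus\{x\}}(j)=jF_{S\setminus\{0,x\}}(j)\ge0$ for $j=0,\dots,p$. Again $\mu_x\ge0$. ∎

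Condition (11) concerns a quadratic form, which we now bound by a tridiagonal one. For $s<p<2s$ and $0\le\delta\le s/2$, put
$$\nu_m=p+2-2m-\frac{\delta(2s-p)}{p+1},\qquad \tilde\beta_m=\sqrt{\frac{m(p+2-m)}{1-\nu_m^{-2}}}.$$
Note that $\nu_m\ge s/2+3$ for $0\le m\le n-1$. Let $\tilde\Lambda(\delta)$ be the largest eigenvalue of $J(\tilde\beta_1,\dots,\tilde\beta_{n-1})$.

**Lemma 6.** *Let $s<p<2s$ and $0<\delta\le s/2$. If $\tilde\Lambda(\delta)\le2s-p-\delta$, then*
$$R_{s,2,p}\ge\frac{(d+1)\delta}{p+1+\delta}.$$
*In particular, by continuity, $R_{s,2,p}>0$ whenever $\tilde\Lambda(0)<2s-p$.*

*Proof.* Put $N=p+1$ and $\theta=\frac12+\frac\delta{2N}$. We have $2n\le d+1\le s$, so by Lemmas 4 and 5 it suffices to prove (11).

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathrm{Bin}(N,\theta)$. Write $g=\sum_{m<n}g_mK_m$ in its orthonormal basis, and put $h(j)=(s+\frac12-j)g(j)$. The definition of $\mathcal A$ gives
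$$\begin{aligned}\langle h,\mathcal Ag\rangle&=N\theta(1-\theta)\,\mathbb E\big[h(j)g(j+1)+h(j+1)g(j)\big]\\&=2N\theta(1-\theta)\,\mathbb E\big[(s-j)g(j)g(j+1)\big].\end{aligned}$$
On the other hand, (7) can be written as
$$\mathcal Ag=(2\theta-1)h+\sum_{m<n}\tfrac12(\nu_m-1)g_mK_m.$$
The first term contributes $(2\theta-1)\langle h,h\rangle\ge0$. We evaluate the contribution of the second by (6). With $v_m=g_m\sqrt{(\nu_m-1)/2}$, and using $\nu_{m-1}=\nu_m+2$, we obtain
$$\begin{aligned}\langle h,\mathcal Ag\rangle&\ge\sum_{m=0}^{n-1}\Big(s+\tfrac12-\theta N+(2\theta-1)m\Big)v_m^2-2\sqrt{\theta(1-\theta)}\sum_{m=1}^{n-1}\tilde\beta_mv_{m-1}v_m\\&\ge\tfrac12\big(2s-p-\delta-\tilde\Lambda(\delta)\big)\sum_{m=0}^{n-1}v_m^2\ \ge\ 0.\end{aligned}$$
This proves (11). ∎

**2.5. The maximal order.** Let $q=q(s)$ be the largest $p>s$ with $\Delta(p)>0$, and let $q=s$ if there is none. Note that $q<2s$.

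**Theorem 1.** *For every $s\ge1$ we have $q-1\le p^*(s)\le q$, and*
$$R_{s,2,p}\ge\frac{(p-s+1)(q-p)}{5s}\qquad(s<p<q).\tag{13}$$
*As $s\to\infty$, the maximal order $p^*(s)$ satisfies (1).*

*Proof.* Lemma 3 gives $p^*\le q$. Let $s<p<q$ and take $\delta=\frac12(\Delta(p+1)+1)$. By (8), $\frac12(q-p)\le\delta\le s/2$. Moreover
$$\Lambda_n(p+1)\le2s-p-1-\Delta(p+1)=2s-p-2\delta\le s.$$
Since $(1-\nu_m^{-2})^{-1/2}\le1+(s/2+3)^{-2}\le1+\frac1{6s}$, it follows that
$$\tilde\Lambda(\delta)\le\Lambda_n(p+1)+\tfrac16\le2s-p-\delta.$$
Lemma 6 now gives (13), because $p+1+\delta\le5s/2$. The Taylor polynomial shows that $p^*\ge s$, so $p^*\ge q-1$ in all cases.

By Lemma 2, for $9s/8\le p\le3s/2$ we have $\Delta(p)=\hat\Delta(p)+O(1)$, where
$$\hat\Delta(p)=2s-p-\sqrt{p^2-s^2}+\alpha s^{2/3}\left(\frac{p^2-s^2}4\right)^{-1/6}.\tag{14}$$
On this interval $\hat\Delta'$ is bounded and less than $-1$. For large $s$, $\Delta$ changes sign there. Hence $\hat\Delta(q)=O(1)$, and $q$ lies within $O(1)$ of the zero of $\hat\Delta$. For $y=O(s^{1/3})$,
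$$\hat\Delta(\tfrac54s+y)=-\tfrac83y+\alpha(8s/3)^{1/3}+O(1),$$
which gives (1). ∎

For $s\le26$, the necessary condition $\Lambda_n(p)<2s-p$ and the sufficient condition $\tilde\Lambda(0)<2s-p$ agree. The relevant eigenvalues have $n\le5$ and are found from quadratic equations. Table 1 gives the result.

TABLE 1. Maximal order of monotonicity preserving two-step methods.

| $s$ | 1 | 2 | 3–6 | 7 | 8–12 | 13 | 14–18 | 19–20 | 21–25 | 26 |
|---|---|---|---|---|---|---|---|---|---|---|
| $p^*(s)-s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |

This confirms every blank entry for $k=2$ in [4, Table 1] except the one at $s=7$, $p=10$. For that entry, take $\theta=7/13$ and $S=\{3,4,6,7\}$. The weights (9) are
$$(\mu_3,\mu_4,\mu_6,\mu_7)=\tfrac1{2197}(168,\,938,\,63,\,1028).$$
So (10) defines a seven-stage method of order ten with rational coefficients, and Lemma 4 gives $R_{7,2,10}\ge2/7$.

## 3. Optimal threshold factors for two-step methods

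**3.1. Bounds for all orders.** To bound the threshold factor from above, we combine the Krawtchouk test polynomial of Lemma 3 with the Charlier test polynomial used for one-step methods in [1]. Let $C_m$ be the orthogonal polynomial of degree $m$ for the Poisson distribution with mean $r$, and let $\chi_m(r)$ be its largest zero. The corresponding Jacobi matrix has diagonal entries $r+i$ for $i\ge0$ and off-diagonal entries $\sqrt{ri}$ for $i\ge1$ [6, §9.14]. In particular, $\chi_1(r)=r$.

**Lemma 7.** *Let $0<r<R_{s,2,p}$. Let $N,n_1,n_2$ be positive integers with $s+2n_1\le N\le p+1-2n_2$. Then*
$$\xi_{n_1}(N)+\chi_{n_2}(r)\le s.$$

*Proof.* Abbreviate the two zeros by $\xi$ and $\chi$. With $K_{n_1}$ taken for $\mathrm{Bin}(N,\frac12)$, put
$$Q(l,i)=(s-l-i)\left(\frac{K_{n_1}(l)}{l-\xi}\right)^2\left(\frac{C_{n_2}(i)}{i-\chi}\right)^2,$$
$$\Phi(t)=\sum_{l=0}^N\sum_{i=0}^\infty\binom Nl\frac{r^i}{i!}\,Q(l,i)\,t^{l+i}.$$
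The polynomial $Q$ is a combination of products $\binom l{k_1}\binom i{k_2}$ with $k_1\le N-s-1$ and $k_2\le p-N$. Each product contributes a multiple of $t^{k_1+k_2}(1+t)^{N-k_1}e^{rt}$ to $\Phi$. So $\Phi$ lies in $e^{rt}\mathcal P_p$ and has a zero of order at least $s+1$ at $-1$.

Since $Q\ge0$ for $l+i\le s$, condition (5) holds, and Lemma 1 gives $\Phi(1)\ge0$. By orthogonality, $\Phi(1)$ is a positive multiple of $s-\xi-\chi$. ∎

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $s$ and all $1\le p<p^*(s)$,*
$$c_1\big(p^*(s)-p\big)\le R_{s,2,p}\le c_2\big(p^*(s)-p\big).$$

*Proof.* For these orders $0<R_{s,2,p}\le s$, by the definition of $p^*$ and [4, Theorem 2]. So we may assume that $s$ is large.

Let $p\ge9s/8$. Then (13) gives $R_{s,2,p}\ge(p^*-p)/40$. Apply Lemma 7 with $N=p-1$, $n_1=n-1$ and $n_2=1$. Together with Lemma 2 and (14), it gives
$$2R_{s,2,p}\le2s-p+1-\Lambda_{n-1}(p-1)=\hat\Delta(p)+O(1).$$
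This is $O(p^*-p)$, since $\hat\Delta'$ is bounded and $\hat\Delta(p^*)=O(1)$.

If $p<9s/8$, then $p^*-p$ is comparable to $s$. So is $R_{s,2,p}$, since it lies between $R_{s,2,\lceil9s/8\rceil}$ and $s$. ∎

**3.2. The limiting threshold factor.** For $\lambda>1$ and $\rho\ge0$, let $a\in(0,1)$ be the unique solution of the first equation below, and define $E$ by the second:
$$\lambda=\frac1c+2\rho a^2,\qquad E(\lambda,\rho)=\frac{1+a}{2c}+\rho(1+a)^2,\qquad\text{where }c=\sqrt{1-a^2}.\tag{15}$$
Implicit differentiation gives
$$\frac{\partial E}{\partial\rho}=1+a,\qquad \frac{\partial E}{\partial\lambda}=\frac{1+a}{2a}.$$
Also $E(\lambda,0)=\frac12(\lambda+\sqrt{\lambda^2-1})$, which is at most $1$ exactly when $\lambda\le5/4$. Hence for $1<\lambda\le5/4$ there is a unique $\rho(\lambda)\ge0$ with $E(\lambda,\rho(\lambda))=1$.

This function is decreasing, with $\rho'=-1/(2a)$. In terms of $u=(1+a)/c\in(1,2]$, its graph is
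$$\lambda=\frac{u^2+1}{2u}+\frac{(2-u)(u^2-1)^2}{4u^4},\qquad \rho=\frac{(2-u)(u^2+1)^2}{8u^4}.\tag{16}$$
For example, $\rho(5/4)=0$, $\rho'(5/4)=-5/6$ and $\rho(6/5)\approx0.0444$.

**Theorem 3.** *Let $s\to\infty$ and $p/s\to\lambda\in(1,5/4]$. Then $\limsup R_{s,2,p}/s\le\rho(\lambda)$. If $6/5\le\lambda\le5/4$, then*
$$\lim\frac{R_{s,2,p}}s=\rho(\lambda).$$

*Proof of the upper bound.* Take $\rho_1>\rho(\lambda)$, and let $a,c$ correspond to $(\lambda,\rho_1)$ in (15). Put
$$r=\rho_1s,\qquad N=\lfloor s/c\rfloor,\qquad n_1=\lfloor(N-s)/2\rfloor,\qquad n_2=\lfloor(p-N)/2\rfloor.$$
Then $n_2/s\to\rho_1a^2$. Test each of the two Jacobi matrices on the vector whose last $\lfloor\sqrt s\rfloor$ entries are $1$ and whose other entries are $0$. This gives
$$\xi_{n_1}(N)+\chi_{n_2}(r)\ge\frac N2+\sqrt{n_1(N-n_1)}+(\sqrt r+\sqrt{n_2})^2-o(s)=E(\lambda,\rho_1)\,s-o(s).$$
Since $E(\lambda,\rho_1)>1$, Lemma 7 shows that $R_{s,2,p}\le\rho_1s$ for large $s$. ∎

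**3.3. The matching lower bound.** We verify the condition of Lemma 1. The idea is that, under (5), the Taylor coefficients of $\Phi$ at $0$ of index greater than $s$ are too small to make $\Phi(1)$ negative.

There is nothing to prove when $\lambda=5/4$. Fix $\lambda\in[6/5,5/4)$ and $0<\rho_0<\rho(\lambda)$, and put $r=\rho_0s$. Choose $\lambda_0>\lambda$ with $E(\lambda_0,\rho_0)<1$, and let $a,c$ correspond to $(\lambda_0,\rho_0)$ in (15). Then $a<3/5$, so $a=2\kappa/(1+\kappa^2)$ with $0<\kappa<1/3$.

Setting $u=7/4$ in (16) gives a point with $\lambda<6/5$ and $\rho<0.055$. Hence $\rho_0<0.055$, and for large $s$
$$p\le\lambda_0s,\qquad s/6\le d\le s,\qquad r\le d/3.\tag{17}$$

For $|\zeta|\le1$ define
$$b=\frac{\zeta+\kappa}{1+\kappa\zeta},\qquad t=\frac1b\cdot\frac{\zeta-\kappa}{1-\kappa\zeta}=\frac{b-a}{b(1-ab)}.$$
Then
$$1+t=\frac{2(1-\kappa^2)\,\zeta}{b\,(1-\kappa^2\zeta^2)}.\tag{18}$$
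The rational function $t(\zeta)$ has degree two and satisfies $t(-1/\zeta)=t(\zeta)$. It maps the open unit disk conformally onto the complement of an arc of $|t|=1$. The left half of the disk corresponds to $|t|>1$, and $\zeta\to-1$ as $t$ decreases to $1$ along the real axis. Where $|b|\le\kappa/2$ we have $|t|\ge2a/\kappa-1>5/2$.

**Lemma 8.** *Let $g(\zeta)=\log|\zeta|-\lambda_0\log|b|+\rho_0a\,\mathrm{Re}(b-1/b)$. There are $\sigma\in[2/3,1)$ and $T\in(1,2]$ such that $g\le\sigma\log|t|$ at all points of the closed left half-disk with $|t|\le T$.*

*Proof.* Put
$$v=\frac{1-|\zeta|^2}{1+|\zeta|^2},\qquad \eta=\frac{-2\,\mathrm{Re}\,\zeta}{1+|\zeta|^2}\in[0,1],\qquad v_\pm=\frac{cv}{1\mp a\eta}.$$
Direct computation gives $\log|t|=\operatorname{artanh}v_+-\operatorname{artanh}v_-$ and
$$g=-\operatorname{artanh}v+\lambda_0\operatorname{artanh}v_++2\rho_0a\,\frac{\eta-a}{1-a\eta}\,\frac{v_+}{1-v_+^2}.$$
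For $\eta=0$ and $v>0$, substituting (15) and comparing power series gives
$$g(v,0)=\left(\frac{\operatorname{artanh}cv}c-\operatorname{artanh}v\right)+2\rho_0a^2\left(\operatorname{artanh}cv-\frac{cv}{1-c^2v^2}\right)<0.$$

Near $v=0$, both $g(v,\eta)-g(v,0)$ and $\log|t|$ equal $v\eta$ times an analytic function. For $\log|t|$, that function takes the positive value $2ac/(1-a^2\eta^2)$ at $v=0$. So the quotient $(g(v,\eta)-g(v,0))/\log|t|$ is continuous up to $v=0$, where it equals
$$\frac{1+a\eta}{2c}+\rho_0c^2\,\frac{1+a\eta}{1-a\eta}\le E(\lambda_0,\rho_0)<1.$$
Hence there are $\sigma\in[2/3,1)$ and $v_1>0$ with $g\le\sigma\log|t|$ for $v\le v_1$.

On the compact set where $v\ge v_1$, we have $|t|=1$ only when $\eta=0$, and there $g<0$. So $g<0$ on the part of this set with $|t|\le T$, provided $T$ is close enough to $1$. ∎

Choose $\varepsilon\in(0,1/2)$ with $\varepsilon\log(4/\varepsilon)<(1-\sigma)\log T$. Put $M=\lceil\varepsilon s\rceil$ and $\tau=1-\varepsilon/2$, and define
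$$G(\zeta)=\zeta^{s+1}\,b^{-p}\,e^{ra(b-1/b)}\,(1-\tau\zeta)^M.$$
By (17) and Lemma 8,
$$|G|\ge(\varepsilon/2)^M\quad(|\zeta|=1),\qquad |G|\le2^M|t|^{\sigma s}\quad(1<|t|\le T).\tag{19}$$

For $0\le m\le s$ let
$$h_m=\frac{(1+t)^m}{G},\qquad W_m=\operatorname{Res}_{\zeta=0}h_m.$$
For $0<x<1$, let $\Gamma(x)$ be the positively oriented boundary of
$$U(x)=\{\zeta:\ |\zeta|\le x,\ |b|\ge\kappa/2\}.$$
The only singularity of $h_m$ in $U(x)$ is the pole at $0$, and $\Gamma(x)$ has length $O(x)$. Below, the constants $c_0,C>0$ and all implied constants may depend on the parameters fixed so far, but not on $s$, $m$ or $\Phi$.

**Lemma 9.** *For large $s$ and each $0\le m\le s$, we have $W_m>0$. Moreover, there is $x_m\in(0,1)$ such that*
$$\max_{\Gamma(x)}|h_m|\le CsW_m\qquad\text{for}\quad\tfrac{s+1}{s+2}\,x_m\le x\le x_m.$$

*Proof.* Put $L=s-m$. By (18), $h_m=\zeta^{-L-1}F(\zeta)$, where, up to a positive constant factor,
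$$F(\zeta)=b^{d+L}\,e^{ra(1/b-b)}\,(1-\kappa^2\zeta^2)^{-m}\,(1-\tau\zeta)^{-M}.$$

*Bounds on the contour.* Let $\phi(y)=d\log y+ra(1/y-y)$ for $0<y\le1$. Then $|b^de^{ra(1/b-b)}|\le e^{\phi(|b|)}$. The function $y\phi'(y)=d-ra(1/y+y)$ is increasing, and it equals $d-2r>0$ at $y=\kappa$. By (17),
$$\phi(\kappa/2)-\phi(\kappa)\le2r-d\log2\le-d/40.$$
Since $b(x)\ge\kappa$, it follows that $\phi(y)\le\phi(b(x))$ whenever $\kappa/2\le y\le b(x)$.

On the circle $\zeta=xe^{i\vartheta}$, $|\vartheta|\le\pi$, we have $|b|\le b(x)$ and $|1-\kappa^2\zeta^2|\ge1-\kappa^2x^2$. We also have
$$|1-\tau\zeta|^2\ge(1-\tau x)^2\big(1+2\tau x(1-\cos\vartheta)\big).$$
Hence on the part of this circle that belongs to $\Gamma(x)$, which includes $|\vartheta|\le\pi/2$,
$$|F(xe^{i\vartheta})|\le F(x)\,e^{-c_0sx\vartheta^2}.\tag{20}$$
On the rest of $\Gamma(x)$ we have $|b|=\kappa/2\le|\zeta|\le x\le b(x)$, and so
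$$|h_m(\zeta)|\le(2/\kappa)\,e^{-d/40}\,h_m(x).\tag{21}$$
Thus $\max_{\Gamma(x)}|h_m|=h_m(x)$ for large $s$.

*Reduction to one radius.* The function $f=\log F$ is analytic in a fixed neighborhood of $[0,1]$, and $f'=O(s)$ there. On $[0,1]$,
$$f'(x)=\frac{b'}b\big(d+L-ra(b+1/b)\big)+\frac{2m\kappa^2x}{1-\kappa^2x^2}+\frac{M\tau}{1-\tau x}\ge\frac{M\tau}{1-\tau x}.$$
So $f'$ is comparable to $s$ on $[0,1]$, and $f'(1)>s$. Since $F$ is increasing, $h_m(x)\le e\,h_m(x_m)$ throughout the stated range of $x$. It therefore suffices to find $x_m$ with
$$W_m\ge c_0\,h_m(x_m)/s.\tag{22}$$

*Large $L$.* For $L\ge1$, choose $x=x_m\in(0,1)$ with $xf'(x)=L$. Then $sx$ is comparable to $L$. For small $\vartheta$, Taylor's formula gives
$$f(xe^{i\vartheta})-f(x)-iL\vartheta=-\tfrac12V\vartheta^2+O(L|\vartheta|^3).$$
Here $V$ is real and $O(L)$, and $V\ge c_0L$ by (20).

We compute $W_m$ by integrating over $\Gamma(x)$. Use the expansion for $|\vartheta|\le L^{-2/5}$, and use (20) and (21) elsewhere. For sufficiently large $L$ this yields
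$$W_m=\frac{x\,h_m(x)}{\sqrt{2\pi V}}\big(1+O(L^{-1/5})\big)+O(e^{-d/40})\,h_m(x).$$
Since $x/\sqrt V\ge c_0/s$ and $d\ge s/6$, there is a constant $L_0$ such that (22) holds for $L\ge L_0$ and large $s$.

*Bounded $L$.* For $L<L_0$ take $x_m=1/s$ instead. Then
$$W_m=\frac{F^{(L)}(0)}{L!}=F(0)\left(\frac{f'(0)^L}{L!}+O(s^{L-1})\right)\ge c_0F(0)s^L,$$
while $h_m(1/s)\le CF(0)s^{L+1}$. So (22) holds in this case too. ∎

*Proof of the lower bound in Theorem 3.* Let $\Phi\in e^{rt}\mathcal P_p$ satisfy (5). Write
$$\Phi(t)=\sum_{j\ge0}\Phi_jt^j=\sum_{m\ge0}\Psi_m(1+t)^m,\qquad \|\Phi\|=\max_{|t|=1}|\Phi(t)|.$$
Near $b=0$ the function $t+a/b$ is analytic. Hence $\Phi(t(\zeta))/G(\zeta)$ is analytic on the closed unit disk except at $0$. Its principal part there is $\sum_{m\le s}\Psi_mP_m$, where $P_m$ is the principal part of $h_m$. The residue theorem and (19) give
$$\sum_{m=0}^s\Psi_mW_m\le(2/\varepsilon)^M\|\Phi\|.\tag{23}$$
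Every term on the left is nonnegative, by (5) and Lemma 9.

Now let $|t_0|=T$, and let $\zeta_0$ be the preimage of $t_0$ in the disk. Such points $\zeta_0$ stay a fixed distance from the circles $|\zeta|=1$ and $|b|=\kappa/2$. Cauchy's formula gives
$$\Phi(t_0)=\frac{G(\zeta_0)}{2\pi i}\oint_{|\zeta|=1}\frac{\Phi(t(\zeta))}{G(\zeta)}\,\frac{d\zeta}{\zeta-\zeta_0}+\sum_{m=0}^s\Psi_m\,G(\zeta_0)P_m(\zeta_0).\tag{24}$$
We claim that
$$|G(\zeta_0)P_m(\zeta_0)|\le Cs^2\,2^M\,T^{\sigma s}\,W_m.\tag{25}$$

To see this, choose $x$ in the range of Lemma 9 with $\big||\zeta_0|-x\big|\ge x_m/(2s+4)$. Then
$$P_m(\zeta_0)=-\frac1{2\pi i}\oint_{\Gamma(x)}\frac{h_m(\zeta)}{\zeta-\zeta_0}\,d\zeta+\begin{cases}h_m(\zeta_0),&\zeta_0\in U(x),\\0,&\text{otherwise.}\end{cases}$$
The integral is $O(s^2W_m)$ by Lemma 9, so by (19) its contribution satisfies (25).

It remains to bound $G(\zeta_0)h_m(\zeta_0)=(1+t_0)^m$ when $\zeta_0\in U(x)$. Move from $t_0$ to $T$ along a shortest arc of $|t|=T$, and then along the real axis to $1$. Since $\sigma\ge2/3$ and $T\le2$, the quantity $|1+t|/|t|^\sigma$ does not decrease along this path. The preimage of the path ends at $\zeta=-1$, so it meets $\Gamma(x)$ at some point $\zeta_1$, with image $t_1$. By (19) and Lemma 9,
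$$|1+t_0|^m\le\left(\frac T{|t_1|}\right)^{\sigma s}|G(\zeta_1)h_m(\zeta_1)|\le Cs\,2^M\,T^{\sigma s}\,W_m.$$
This proves (25).

Combining (19) with (23)–(25), we obtain
$$\max_{|t|=T}|\Phi(t)|\le Cs^2(4/\varepsilon)^M\,T^{\sigma s}\,\|\Phi\|.$$
By Cauchy's estimates and the choice of $\varepsilon$, for large $s$,
$$\sum_{j>s}|\Phi_j|\le Cs^2(4/\varepsilon)^M\,T^{-(1-\sigma)s}\,\|\Phi\|\le\tfrac12\|\Phi\|\le\tfrac12\sum_{j\le s}\Phi_j+\tfrac12\sum_{j>s}|\Phi_j|.$$
The last step uses $\Phi_j\ge0$ for $j\le s$. Hence $\sum_{j>s}|\Phi_j|\le\sum_{j\le s}\Phi_j$, and so $\Phi(1)\ge0$.

By Lemma 1, $R_{s,2,p}\ge\rho_0s$ for large $s$. Letting $\rho_0$ increase to $\rho(\lambda)$ completes the proof. ∎

**Corollary 1.** *For all sufficiently large $s$ and all $p\le6s/5$, we have $R_{s,2,p}>0.044\,s$.*

*Proof.* Apply Theorem 3 with $p=\lceil6s/5\rceil$, and use monotonicity in $p$. ∎

## 4. Conclusion

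For linear autonomous problems, explicit monotonicity preserving two-step methods reach order $\frac54s+O(s^{1/3})$ and no higher. Thus, asymptotically, one quarter of the additional order offered by the second step is compatible with monotonicity. The maximal order has been located to within one for every $s$, and exactly for $s\le26$. Below that order, the optimal threshold factor has been determined up to absolute constants. For $6/5\le\lim p/s\le5/4$, it has been determined asymptotically.

The restriction $\lambda\ge6/5$ enters through the inequality $r\le d/3$ in Lemma 9, which is where the absolute monotonicity of $\psi_2$ is secured. For $1<\lambda<6/5$ we have proved only that $\rho(\lambda)$ is an upper bound. The exact limit in that range remains open, as does the constant that replaces $5/4$ for three or more steps.
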